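# ENTROPY CONCENTRATION FOR FINITE N UNDER ARBITRARY LINEAR CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

The combinatorial case for maximizing entropy is that, among all sequences of observations agreeing with given data, nearly all have frequencies of nearly maximal entropy. Jaynes (1979) made this quantitative. For $N$ trials with $n$ possible results and $m$ linear constraints, the deficit $\Delta H$ below the maximum is such that $2N\Delta H$ tends in distribution to Chi-squared with $k=n-m-1$ degrees of freedom.

The limit depends on the constraints only through $k$, but it is taken with the constraints held fixed. At a given $N$ the permitted counts form a piece of a lattice, which may be very coarse and very skew. The limit theorem does not say how much concentration survives then, or what happens when $n$ and $m$ grow with $N$.

Later work answers parts of this question. The conditional limit theorem of van Campenhout and Cover (1981) was strengthened by Grünwald (2008), whose concentration bound carries a factor of order $N^{m/2}$ and a constant depending on the constraints. The method of types (Csiszár, 1998) applies to any constraints, but confines $N\Delta H$ only to a range of order $n\log N$. Oikonomou and Grünwald (2016) obtain explicit sample sizes for concentration in norm, after relaxing the constraints by tolerances.

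More is known without constraints. Agrawal (2020) proved that the mean of $e^{\theta N\Delta H}$ is then at most $(1-\theta)^{-(n-1)}$; see also Mardia et al. (2020) and Guo and Richardson (2021). Ulyanov and Zubov (2009) and Assylbekov (2010) give rates for fixed $n$, and Morris (1975) gives normal limits for growing $n$. Growing log-linear models were studied by Haberman (1977) and Koehler (1986), and conditional goodness-of-fit statistics by McCullagh (1986). An unconstrained tail bound can be transferred to a constrained class by dividing by the probability of that class, but this probability may be extremely small.

We prove two results that avoid this loss. The first holds for every $N$, every $n$, and all real linear equality constraints satisfied by at least one outcome. It bounds the generating function of $2N\Delta H$ by that of Chi-squared with $k$ degrees of freedom, times an explicit factor. The factor involves only the maximum-entropy counts and the deficit of any one permitted outcome. Thus if a single outcome has $N\Delta H=O(n)$, so do nearly all.

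The second bounds the error of the Chi-squared law itself, uniformly in $n$, $m$ and the constraints, when the lattice contains $k$ independent short vectors. Examples show that the required shortness cannot be relaxed in general. We know of no earlier result for the entropy deficit with either kind of uniformity.

## 2. CONCENTRATION THEOREMS

An outcome of $N$ trials has counts $\nu_i$, frequencies $f_i=\nu_i/N$, and entropy $H=-\sum f_i\log f_i$. Let $C$ be the class of outcomes satisfying

$$\sum_{i=1}^n A_{ji}f_i=D_j,\qquad 1\le j\le m, \tag{1}$$

where $A_{ji}$ and $D_j$ are any real numbers. We assume that $C$ is not empty.

Let $p$ maximize the entropy among real probability vectors satisfying (1), and let $k$ be the dimension of this set of vectors. In the nondegenerate case $k=n-m-1$. A result with $p_i=0$ has frequency zero throughout the set, since otherwise a small admixture would raise the entropy. We delete such results. Write

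$$\mu_i=Np_i,\qquad Y=N\Delta H=N(H_{max}-H),$$

and denote by $\langle\,\cdot\,\rangle$ the average over $C$, each outcome counted once. Finally put

$$S=\sum_i\frac1{1+\mu_i},\qquad \delta=\min_C Y. \tag{2}$$

The number $S$ measures sparseness and is always less than $n$. Any outcome in $C$ supplies an upper bound for $\delta$.

**Theorem 1.** *For all $N$, $n$ and constraints (1) with $C$ nonempty, and all $0\le\theta<1$,*

$$\big\langle e^{\theta N\Delta H}\big\rangle\le(1-\theta)^{-k/2}\exp\Big\{\delta+7\sqrt{\delta S}+\big[6+7(1-\theta)^{-3/2}\big]S\Big\}. \tag{3}$$

The fraction of $C$ with $Y\ge x$ is therefore at most $e^{-\theta x}$ times the right side of (3). In particular, for every $t>0$, all but a fraction $e^{-t}$ of the outcomes satisfy

$$\sqrt{2N\Delta H}\le\sqrt k+2\sqrt t+2\sqrt\delta+11\sqrt S. \tag{4}$$

A two-sided statement requires some arithmetic hypothesis. For instance, if $A_{1i}$ is the logarithm of the $i$'th prime, a single constraint determines all the counts. Call an integer vector $z$ a *move* if $\sum_i z_i=0$ and $\sum_iA_{ji}z_i=0$ for all $j$. Let $F(x)$ be the fraction of $C$ with $Y\le x$, and let $G_k(x)=\Pr(\chi_k^2\le2x)$.

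**Theorem 2.** *Suppose that $C$ is nonempty, $k\ge1$, and there are $k$ linearly independent moves each satisfying $\sum_i z_i^2/\mu_i\le\beta$. Then*

$$\sup_x|F(x)-G_k(x)|\le c\,\big(\sqrt\beta+\beta\sqrt k\big), \tag{5}$$

*where $c$ is an absolute constant.*

The Chi-squared law thus holds along any sequence of problems with $\beta\sqrt k\to0$. The chosen moves need not generate the whole lattice.

For fixed integer $A$ and fixed $D$, as $N\to\infty$ through values with $C$ nonempty, $\beta$, $S$ and $\delta$ are all $O(1/N)$. Then (5) gives Jaynes' theorem, and (3) becomes an equality in the limit. For fixed $n$ and no constraints, the rates cited in the Introduction are sharper than (5); the gain here is uniformity.

Both theorems, and (4), are proved in the Appendix.

## 3. EXAMPLES: FREQUENCY ESTIMATION

Take Jaynes' die, tossed 1000 times with average 4.5. The counts $(54,79,114,166,240,347)$ satisfy the constraint and give $\delta<0.0031$. Also $S<0.0524$ and $k=4$.

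With $\theta=0.6$, (3) shows that at least 95% of the permitted outcomes have $H\ge1.602$; the asymptotic figure is 1.609. With $\theta=0.9$, fewer than one in $10^{70}$ have entropy as low as the value 1.4136 of the binomial alternative discussed by Jaynes. These are inequalities for the actual count at $N=1000$.

Now let the die have $n$ faces, and prescribe its first $m$ moments, with all $p_i>0$. The $n-m-1$ translates of the $(m+1)$'th difference are independent moves, so we may take $\beta=4^{m+1}/(Np_{min})$. The Chi-squared law follows whenever

$$\frac{4^m\sqrt n}{Np_{min}}\to0. \tag{6}$$

For bounded $m$ and $p_{min}$ of order $1/n$, this allows $n=o(N^{2/3})$.

The corrections in Theorem 1 are needed. The term in $\delta$ cannot be dropped, since $Y\ge\delta$ throughout $C$. For the term in $S$, take $n=3j$ and a large integer $B$. Let $\mu$ be $j$ copies of $(1,B,B^2)$ and $z$ be $j$ copies of $(-1,2,-1)$, and constrain the counts to the line $\mu+tz$. Since $\sum z_i=\sum z_i\log\mu_i=0$, the maximum is at $\mu$. Hence $k=1$ and $\delta=0$.

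The number $W(t)$ of outcomes at the integer $t\le1$ is log-concave in $t$, and $W(t)/W(0)\to[(1-t)!]^{-j}$ as $B\to\infty$. So for large $B$ more than a third of $C$ lies at $t=1$. There $Y\ge j>S$, by (A1) below. The term $\sqrt S$ in (4) is therefore necessary up to its coefficient, even with one degree of freedom.

For Theorem 2, divide $n=2k$ results into $k$ pairs, and prescribe the same even total $T$ for each pair. Then $\beta=4/T$. For $k=1$, the atom at $Y=0$ has mass of order $\sqrt\beta$.

For general $k$, $2Y$ is a sum of $k$ independent copies of $T[u^2+u^4/6+O(u^6)]$, where $u$ is the mean of $T$ random signs. Each copy has mean $1+1/(2T)+O(T^{-2})$, variance tending to 2, and bounded third moment. If $k\to\infty$ and $\beta\sqrt k\to b>0$, Lyapunov's theorem shows that $(2Y-k)/\sqrt{2k}$ is asymptotically normal with variance 1 and mean $b/(8\sqrt2)$. The Chi-squared law then fails, by an amount of order $b$ for small $b$. Thus both terms of (5) are needed, and the condition $\beta\sqrt k\to0$ cannot be weakened in general.

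## 4. HYPOTHESIS TESTING: DICE AND TABLES

Suppose the trials are independent, with probabilities proportional to $\exp(-\sum_j\lambda_jA_{ji})$ for unknown $\lambda_j$. Given the observed $D_j$, all outcomes of $C$ are equally probable. The tail bound from (3) is then a valid significance level at every sample size.

For example, Wolf's white die gave the counts $(3246,3449,2897,2841,3635,3932)$ in 20,000 tosses (Jaynes, 1979). Can a displaced center of gravity alone, represented by $A_{1i}=i$, account for them? Here $k=4$, $Y>102$ and $S<0.002$. The permitted counts $(3059,3163,3273,3384,3500,3621)$ give $\delta<0.001$. Taking $\theta=0.95$, we find a significance level below $10^{-38}$. The bound is too conservative, however, to confirm the marginal discrepancy that remains after Jaynes' second constraint is added.

For a table with $r$ rows, $l$ columns and prescribed positive margins, $\delta$ can be eliminated. Here $\mu_{ij}$ is the product of the two margins divided by $N$, and $\Delta H$ is the empirical mutual information.

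A transportation polytope with integer margins and integer bounds on the entries has integer vertices (Hoffman and Kruskal, 1956). Hence $\mu$ is an average of permitted tables obtained by rounding each entry up or down. In this average an entry with mean $\mu$ has variance at most $\mu/(1+\mu)$. Since (A1) gives $Y\le\sum(\nu-\mu)^2/\mu$, we have $\delta\le S$. Therefore, for all such margins,

$$\big\langle e^{\theta N\Delta H}\big\rangle\le(1-\theta)^{-(r-1)(l-1)/2}\exp\big\{[14+7(1-\theta)^{-3/2}]S\big\}. \tag{7}$$

The moves with entries $\pm1$ on adjacent $2\times2$ blocks give $\beta=4/\mu_{min}$. So the Chi-squared approximation to the exact conditional test is valid whenever $\mu_{min}/\sqrt{rl}\to\infty$.

## 5. CONCLUSION

The two parts of Jaynes' theorem need different hypotheses. Concentration within $O(n/N)$ of the maximum holds under any linear equality constraints, as soon as one permitted outcome is that close. The Chi-squared shape needs a fine lattice of counts, and $\beta\sqrt k\to0$ suffices however many results and constraints there are. The constants in (3) have not been optimized, and the constant in (5) has not been computed.

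## APPENDIX

Put $d(y,\mu)=y\log(y/\mu)-y+\mu$ and $\sigma(y)=y^ye^{-y}/\Gamma(y+1)$. Stationarity of the entropy at $p$ gives $\sum(\nu_i-\mu_i)\log\mu_i=0$ on $C$. Hence the deficit and the number $W$ of outcomes with counts $\nu$ satisfy

$$Y=\sum_i d(\nu_i,\mu_i),\qquad W(\nu)\propto\prod_i\frac{e^{-\mu_i}\mu_i^{\nu_i}}{\nu_i!}=e^{-Y}\prod_i\sigma(\nu_i). \tag{A1}$$

Let $L$ be the lattice of moves, whose rank is at most $k$. Let $a$ be permitted counts with $Y=\delta$. The permitted counts are then the nonnegative points of $a+L$.

Stirling's formula with its usual remainder bounds (see Robbins, 1955) gives

$$\sigma(\nu)\le(2\pi\nu+1)^{-1/2}\quad(\nu=0,1,\dots),\qquad \sigma(y)\ge[2\pi(y+1)]^{-1/2}\quad(y=0\text{ or }y\ge1). \tag{A2}$$

### Proof of Theorem 1

For Gaussian weights, Banaszczyk (1993) bounded sums over a shifted lattice from above by Fourier positivity. The companion lower bound comes from pairing $z$ with $-z$. Miller and Stephens-Davidowitz (2019) extended his tail bound to other weights with nonnegative transforms. We follow this plan, but Poisson weights are skew and lack that positivity. The additional work is to compare them with Gaussians at a cost $O(1/\mu_i)$ per result, uniformly in $L$.

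For summable $g$ on $\mathbb Z$, write $\hat g(t)=\sum_z g(z)e^{izt}$. Call a summable $u$ *admissible* if $u\ge0$ and $\hat u\ge0$. An example is $\gamma_v(z)=e^{-z^2/2v}$. Put

$$\Theta(u_i)=\sum_{z\in L}\prod_iu_i(z_i).$$

A *test sequence* is a nonnegative sequence $J(z)=\int e^{izt}d\omega(t)$, where $\omega$ is a finite positive measure on the circle. Such a sequence is even and positive semidefinite. Write $u\preceq u'$ if $\sum Ju\le\sum Ju'$ for every test sequence $J$.

**Lemma 1.** *Let $u_i,u_i'$ be admissible.*

(i) *If $g_i\ge0$ and $|\hat g_i|\le\hat u_i$ for all $i$, then $\sum_{\nu\in a+L}\prod g_i(\nu_i)\le\Theta(u_i)$.*

(ii) *If $u_i\preceq u_i'$ for all $i$, then $\Theta(u_i)\le\Theta(u_i')$.*

(iii) *For a test sequence $J$, the function $v\mapsto v^{-1/2}\sum J\gamma_v$ is the Laplace transform of a positive measure on $[0,\infty)$. Consequently $\gamma_{v'}\preceq\max(1,\sqrt{v'/v})\,\gamma_v$.*

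(iv) *For $0<s\le1$, $\Theta(\gamma_{v_i/s})\le s^{-k/2}\Theta(\gamma_{v_i})$.*

*Proof.* Let $dt$ be Haar probability measure on the subgroup of the $n$-torus annihilating $L$. Then

$$\sum_{\nu\in a+L}\prod_i g_i(\nu_i)=\int e^{-it\cdot a}\prod_i\hat g_i(t_i)\,dt,$$

which gives (i). Now take $a=0$, let $g_i$ be the indicator of a point, and let the other factors be admissible. The formula shows that the coefficient of $u_i(z)$ in $\Theta$ is a test sequence in $z$. Replacing one factor at a time gives (ii).

By Poisson summation,

$$v^{-1/2}\sum J\gamma_v=\sqrt{2\pi}\int\sum_{j\in\mathbb Z} e^{-v(t+2\pi j)^2/2}\,d\omega(t).$$

Together with the fact that $\gamma_v$ increases with $v$, this proves (iii).

Finally, Poisson summation in the span of $L$ expresses $s^{(\operatorname{rank}L)/2}\,\Theta(\gamma_{v_i/s})$ as a constant times $\sum_\xi e^{-Q(\xi)/s}$. Here $\xi$ runs over the dual lattice and $Q$ is a positive quadratic form. This increases with $s$, proving (iv). ∎

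**Lemma 2.** *Let $\mu>0$, $M=\mu+1$, $0<s\le1$, and $v_0=(\mu+1/s)/s$. There are a summable $g\ge0$ and an admissible $u$ such that $g(\nu)\ge\sigma(\nu)e^{-sd(\nu,\mu)}$ for $\nu\ge0$, $|\hat g|\le\hat u$, and*

$$u\preceq(2\pi M)^{-1/2}\exp\Big(\frac{5.7}{s^{3/2}M}\Big)\,\gamma_{v_0}.$$

*Proof.* Put $\lambda=s\mu$, $\alpha=4\lambda+3$, and $h(x)=(1+2x/\alpha)_+^\alpha e^{-2x}$. For $0<\lambda'\le\lambda$ and $y\ge0$,

$$e^{-d(y,\lambda')}\le h(y-\lambda'). \tag{A3}$$

Indeed, the negative logarithms of both sides vanish with their first derivatives at $y=\lambda'$. Their second derivatives satisfy

$$\frac1y\ge\frac{4\alpha}{(\alpha/2+2y)^2}\ge\frac{4\alpha}{(\alpha+2y-2\lambda')^2}.$$

Write $(2\pi y+1)^{-1/2}=\int e^{-\tau y}d\pi_0(\tau)$, where $\pi_0$ is the gamma law of shape $1/2$ and scale $2\pi$. With $\lambda_\tau=\lambda e^{-\tau/s}$, we have

$$e^{-\tau\nu-sd(\nu,\mu)}=e^{\lambda_\tau-\lambda}\,e^{-d(s\nu,\lambda_\tau)}.$$

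By (A2) and (A3), a majorant is therefore

$$g(\nu)=\int e^{\lambda_\tau-\lambda}\,h(s\nu-\lambda_\tau)\,d\pi_0(\tau).$$

It is a mixture of translates of $h(s\,\cdot)$ with total weight

$$I=\int e^{\lambda_\tau-\lambda}d\pi_0(\tau)=E\,(2\pi Z/s+1)^{-1/2},$$

where $Z$ is Poisson with mean $\lambda$.

Let $V$ be a gamma variable with mean 1 and shape $\kappa=(\alpha+1)/2=2\lambda+2$. Note that $v_0=(\alpha+1)/4s^2$. The Fourier transform of $h(s\,\cdot)$ on the real line has modulus

$$\frac1{2s\,\sigma(\alpha)}\Big(1+\frac{t^2}{4s^2}\Big)^{-\kappa}\le\sqrt{2\pi v_0}\;E\,e^{-v_0Vt^2/2},$$

by (A2). The right side is the transform of $u_0=E[V^{-1/2}\gamma_{v_0V}]$. Summing over $t+2\pi\mathbb Z$ gives $|\hat g|\le\hat u$ for the admissible sequence $u=Iu_0$.

Next we compare $u_0$ with $\gamma_{v_0}$. Fix a test sequence and use Lemma 1(iii) to write

$$T(\rho)=\rho^{-1/2}\sum J\gamma_{\rho v_0}=\int e^{-\rho\xi}\,d\omega_1(\xi).$$

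For $\rho\le1$ we have $T(\rho)\le\rho^{-1/2}T(1)$. Take $\rho=\min(V,1/4)$. Since $(e^x-1-x)/x^2$ increases on the real line,

$$e^{(1-V)\xi}-1-(1-V)\xi\le\Big(\frac{1-V}{1-\rho}\Big)^2\big(e^{(1-\rho)\xi}-1\big),\qquad\xi\ge0.$$

Integrate against $e^{-\xi}d\omega_1$, and use $(\rho^{-1/2}-1)/(1-\rho)^2\le\rho^{-1/2}\le2+1/(8V)$. This gives

$$T(V)\le T(1)+(V-1)T'(1)+(V-1)^2\Big(2+\frac1{8V}\Big)T(1).$$

The linear term has mean zero, while $E(V-1)^2=1/\kappa$ and $E[(V-1)^2/V]=1/(\kappa-1)$. Since $\lambda+1\ge sM$, we obtain

$$u_0\preceq\Big(1+\frac9{8sM}\Big)\gamma_{v_0}. \tag{A4}$$

It remains to bound $I$. If $\mu\le2$, then $I\le1$ gives $\log(\sqrt{2\pi M}\,I)\le\frac12\log6\pi\le4.55/M$.

Suppose $\mu\ge2$. For $Z\ge1$,

$$\frac1Z\le\frac1{Z+1}+\frac3{(Z+1)(Z+2)},$$

so $E[Z^{-1};Z\ge1]\le\lambda^{-1}+3\lambda^{-2}$. Separating $Z=0$ and using the Schwarz inequality,

$$\sqrt{2\pi\mu}\,I\le\sqrt{1+3/\lambda}+\sqrt{2\pi\mu}\,e^{-\lambda}\le1+\frac{1.5+1.03}{s^{3/2}\mu},$$

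because $\sqrt{2\pi}\,\lambda^{3/2}e^{-\lambda}\le1.03$. Also $\log\sqrt{M/\mu}\le1/(2\mu)$ and $M/\mu\le3/2$.

In both cases, therefore, $\log(\sqrt{2\pi M}\,I)\le4.55/(s^{3/2}M)$. With (A4) this proves the lemma. ∎

**Lemma 3.** *Let $a\ge0$ be an integer, $b=a+1$, and $v=b^2/(b+1)$. Put $r(z)=a!/\sqrt{(a+z)!\,(a-z)!}$ for $|z|\le a$, and $r(z)=0$ otherwise. There is an admissible $u\le r$ with $\gamma_v\preceq e^{5.7/(b+1)}u$.*

*Proof.* Put $q=(b+1)/4$. We use the product formula for $\Gamma$, Bernoulli's inequality, and $b^2\sum_{l\ge b}l^{-2}\le b+1$. For $|z|\le a$ they give

$$r(z)^2=\prod_{l\ge b}\Big(1-\frac{z^2}{l^2}\Big)\ge\Big(1-\frac{z^2}{b^2}\Big)^{4q}.$$

On the real line let

$$w(x)=(1-4x^2/b^2)_+^q\le g(x)=e^{-x^2/v}.$$

Let $u$ be the restriction of $(w*w)/\int w^2$ to the integers. It is nonnegative, positive semidefinite and finitely supported, hence admissible. Since $-\log w$ is an even power series with nonnegative coefficients, $w(x+y)w(x-y)\le w(x)^2w(y)^2$. Thus $u(z)\le w(z/2)^2\le r(z)$.

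For a test sequence $J$, the symmetric form

$$B(\phi,\psi)=\sum_zJ(z)\int\phi(x)\psi(x-z)\,dx$$

is positive semidefinite. We have $B(\phi,g)=\int\phi\,\Phi$, where $\Phi(x)=\sum_zJ(z)g(x-z)$, and

$$g(x)\Phi(0)\le\Phi(x)\le\Phi(0).$$

The first inequality follows by pairing $z$ with $-z$. The second holds because Poisson summation exhibits $\Phi$ as the transform of a positive measure.

Consequently $B(g-w,g)\le\Phi(0)\int(g-w)$ and $B(w,g)\ge\Phi(0)\int w^2$. So $B(g,g)\le(1+\eta)B(w,g)$, with $\eta=\int(g-w)/\int w^2$. The Schwarz inequality for $B$ now gives $B(g,g)\le(1+\eta)^2B(w,w)$. Since $\gamma_v=(g*g)/\int g^2$ and $\int g^2\ge\int w^2$, it follows that $\gamma_v\preceq(1+\eta)^2u$.

By log-convexity of $\Gamma$,

$$\int_{-1}^1(1-\xi^2)^q\,d\xi=\frac{\sqrt\pi\,\Gamma(q+1)}{\Gamma(q+3/2)}\ge\sqrt{\frac\pi{q+1}}.$$

Hence $\eta\le[q^{-1/2}-(q+1)^{-1/2}]\sqrt{2q+1}\le1/(\sqrt2\,q)$, and $2\eta\le4\sqrt2/(b+1)<5.7/(b+1)$. ∎

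We now assemble the bounds. Put $s=1-\theta$, and define $M_i,b_i,v_i,r_i$ from $\mu_i,a_i$ as in the lemmas. By (A1), $\langle e^{\theta Y}\rangle=\Sigma(s)/\Sigma(1)$, where

$$\Sigma(s)=\sum_{\nu\in a+L,\ \nu\ge0}\ \prod_i\sigma(\nu_i)e^{-sd(\nu_i,\mu_i)}.$$

Lemmas 1 and 2 give

$$\Sigma(s)\le s^{-k/2}\,\Theta(\gamma_{v_i})\prod_i\frac{e^{5.7/(s^{3/2}M_i)}}{\sqrt{2\pi M_i}}\sqrt{\frac{\mu_i+1/s}{M_i}}\,\max\Big(1,\sqrt{M_i/v_i}\Big).$$

In $\Sigma(1)$, pair $a+z$ with $a-z$ and replace the arithmetic mean of their weights by the geometric mean. Then Lemmas 1 and 3 and (A2) give

$$\Sigma(1)\ge e^{-\delta}\,\Theta(r_i)\prod_i\sigma(a_i)\ge e^{-\delta}\,\Theta(\gamma_{v_i})\prod_i\frac{e^{-5.7/(b_i+1)}}{\sqrt{2\pi b_i}}.$$

The lattice sum cancels in the ratio. Since $\frac12\log(b/v)\le1/(b+1)$,

$$\log\langle e^{\theta Y}\rangle\le-\frac k2\log s+\delta+\sum_i\Big[\frac{5.7}{s^{3/2}M_i}+\frac{1/s-1}{2M_i}+\frac12\log_+\frac{b_i}{M_i}+\frac{6.7}{b_i+1}\Big]. \tag{A5}$$

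Put $\eta_i=|\sqrt{b_i/M_i}-1|$. The last two terms in brackets total at most $6.7(\eta_i+1/M_i)$. This is immediate if $b_i\ge M_i$. Otherwise it follows from

$$\frac1{b_i+1}-\frac1{M_i}\le\frac{1-b_i/M_i}{b_i+1}\le\eta_i.$$

Moreover,

$$d(a_i,\mu_i)\ge(\sqrt{a_i}-\sqrt{\mu_i})^2\ge(\sqrt{b_i}-\sqrt{M_i})^2=M_i\eta_i^2,$$

so $\sum\eta_i\le\sqrt{\delta S}$. The sum in (A5) is thus at most $6.2(1+s^{-3/2})S+6.7\sqrt{\delta S}$, which proves (3).

For (4), put $t'=t+(\sqrt\delta+5.1\sqrt S)^2$ and $\theta=\min(\frac12,\sqrt{2t'/k})$, with $\theta=\frac12$ if $k=0$. Since $-\log(1-\theta)\le\theta+\theta^2$, Markov's inequality shows that all but a fraction $e^{-t}$ of $C$ has

$$Y\le\frac k2+\frac{k\theta}2+\frac{t'}\theta\le\frac12\big(\sqrt k+2\sqrt{t'}\big)^2.$$

This gives (4). ∎

### Proof of Theorem 2

We prove the Chi-squared law for a continuous analogue of $C$, and then replace its integrals by sums, one move at a time. For Gaussian weights, the principle that short independent vectors permit such a replacement appears in Micciancio and Regev (2007).

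All constants implied by $\lesssim$ and $O$ are absolute. We may assume that $\beta\sqrt k$ is below a small absolute constant, since otherwise (5) is trivial.

Discard any result changed by none of the $k$ given moves. Its count is fixed at $\mu_i$, and it contributes nothing to $Y$. With $\epsilon_i=\mu_i^{-1/2}$, we then have

$$\epsilon_i^2\le\beta,\qquad S_0\equiv\sum_i\epsilon_i^2\le k\beta. \tag{A6}$$

The vectors with coordinates $x_i=\epsilon_i(\nu_i-\mu_i)$ lie in a $k$-dimensional subspace $X$. Let $P$ be the orthogonal projection onto $X$.

**Smooth weights.** Fix a smooth function $\ell$ such that $\ell(t)=t$ for $t\ge\frac12$, $\max(t,\frac14)\le\ell(t)\le\frac12$ for $t\le\frac12$, and $\ell$ is constant for $t\le0$. Put $y_i(x)=\mu_i\ell(1+\epsilon_ix)$.

For $\epsilon_ix\ge-\frac12$ define $U_i(x)=-\log[e^{-\mu_i}\mu_i^{y_i}/\Gamma(y_i+1)]$. Continue it to all $x$ by

$$U_i''=\mu_i\,\psi'(y_i+1),\qquad\psi'=(\log\Gamma)''.$$

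Put $e_i=-\log\sigma(y_i)$ and $Y_i=U_i-e_i$, and write $U=\sum U_i(x_i)$ and $\tilde Y=\sum Y_i(x_i)$.

On the *good set*, where every $\epsilon_ix_i\ge-\frac12$, the weight $e^{-U}$ is the Poisson weight in (A1), and $\tilde Y=Y$. Elsewhere $e^{-U}$ is at least that weight, because $\psi'$ decreases and $y_i\ge\nu_i$.

We have $1/(y+1)\le\psi'(y+1)\le1/y$. For $y\ge1$ and $j\ge1$, the $j$'th derivatives of $\psi'(y+1)$ and $\log\sigma(y)$ are $O(y^{-j-1})$ and $O(y^{-j})$ respectively. Since $y_i\ge\mu_i/4$ is large, it follows that for all real $x$,

$$\begin{gathered}(1+\epsilon_i|x|)^{-1}\lesssim U_i'',\,Y_i''\lesssim1,\\ |U_i^{(j)}|+|Y_i^{(j)}|\lesssim\epsilon_i^{j-2}\quad(j=3,4),\qquad|e_i^{(j)}|\lesssim\epsilon_i^j\quad(1\le j\le4).\end{gathered} \tag{A7}$$

The Taylor expansion of $Y_i$ at zero begins $x^2/2-\epsilon_ix^3/6$. In particular,

$$|x-U_i'(x)|\lesssim\epsilon_i(1+x^2),\qquad Y_i(x)\gtrsim\frac{x^2}{1+\epsilon_i|x|}. \tag{A8}$$

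**Moments.** Let $E$ and $\Pr$ refer to the density on $X$ proportional to $e^{-U}$. By (A8) it decays exponentially, which justifies the integrations by parts below.

The inequality of Brascamp and Lieb (1976) states that, for such a density with positive definite Hessian, $\operatorname{Var}g\le E[\nabla g\cdot(\operatorname{Hess}U)^{-1}\nabla g]$, the derivatives being taken in $X$. The quadratic form equals

$$\sup_{\xi\in X}\big(2\xi\cdot\nabla g-\xi\cdot\operatorname{Hess}U\,\xi\big).$$

Enlarging $X$ to the whole space in this supremum gives

$$\operatorname{Var}g\lesssim\sum_iE\big[(1+\epsilon_i|x_i|)(\partial_ig)^2\big]. \tag{A9}$$

Write $\bar x=Ex$. From (A9), $\operatorname{Var}x_i\lesssim1+\epsilon_i|\bar x_i|$, so $Ex_i^2\lesssim1+\bar x_i^2$. Since $E[P\nabla U]=0$, we have $\bar x=PE[x-\nabla U]$. Thus (A8) yields

$$|\bar x|\le c_1\big(\sqrt{S_0}+\sqrt\beta\,|\bar x|^2\big).$$

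The same argument applies, with one absolute $c_1$, to all the potentials $(1-\tau)|x|^2/2+\tau U$, $0\le\tau\le1$. Because $\beta S_0\le k\beta^2$ is small, the inequality excludes the value $|\bar x|=2c_1\sqrt{S_0}$. The mean is continuous in $\tau$ and vanishes at $\tau=0$. Hence $|\bar x|\lesssim\sqrt{S_0}$.

It follows that $\epsilon_i|\bar x_i|\lesssim1$ and $\operatorname{Var}x_i\lesssim1$. Under a log-concave density, any linear function $\xi$ satisfies $E|\xi-E\xi|^5\lesssim(\operatorname{Var}\xi)^{5/2}$ (Borell, 1974). Therefore

$$\sum_i\epsilon_i^2\,E\big[(1+x_i^4)(1+\epsilon_i|x_i|)\big]\lesssim S_0+\beta|\bar x|^4\lesssim S_0. \tag{A10}$$

Consider the cubic $K=\sum\epsilon_ix_i^3=x\cdot q$, where $q_i=\epsilon_ix_i^2$. Its variance is $O(S_0)$, by (A9) and (A10). For its mean, write $x=P\nabla U+P(x-\nabla U)$ and integrate the first part by parts:

$$EK=2\sum_iP_{ii}\,\epsilon_i\bar x_i+E\big[P(x-\nabla U)\cdot q\big]=O(S_0).$$

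The last step uses (A8), (A10) and the Schwarz inequality.

Now define

$$\begin{aligned}R&=x\cdot\nabla\tilde Y-2\tilde Y=-K/6+O\Big(\sum\epsilon_i^2x_i^4\Big),\\ R_1&=x\cdot\nabla(U-\tilde Y)=\sum e_i'(0)x_i+O\Big(\sum\epsilon_i^2x_i^2\Big).\end{aligned}$$

The linear function in $R_1$ also has mean and variance $O(S_0)$. Hence

$$E|R|+E|R_1|\lesssim S_0+\sqrt{S_0}. \tag{A11}$$

We shall also need a pointwise bound. By (A7) and (A8),

$$|xY_i'-2Y_i|\lesssim\min(x^2,\epsilon_i|x|^3)\lesssim\epsilon_i|x|\,Y_i.$$

Thus $|R|/\tilde Y\lesssim\max_i\epsilon_i|x_i|$, and (A10) gives

$$E(R/\tilde Y)^4\lesssim\beta S_0\le k\beta^2. \tag{A12}$$

**The continuous law.** We use Stein's equation for the gamma distribution (Luk, 1994). Fix $y_0>0$ and put

$$\phi(y)=\frac{G_k(\min(y,y_0))-G_k(y)G_k(y_0)}{y\,G_k'(y)}.$$

This function is Lipschitz on $[0,\infty)$ and satisfies

$$y\phi'+(k/2-y)\phi=1_{y\le y_0}-G_k(y_0).$$

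Let $Z$ have distribution function $G_k$. Then

$$yG_k'(y)=E[k/2-Z;\,Z\le y]=E[Z-k/2;\,Z>y].$$

For $y\le k/2$, the ratio $yG_k'(y)/G_k(y)=E[k/2-Z\mid Z\le y]$ is at least $k/2-y$. It is also at least its value at $y=k/2$, which is $\gtrsim\sqrt k$ by Stirling's formula. The case $y\ge k/2$ is the same, with $1-G_k$ in place of $G_k$. Since $0\le\phi\le G_k(1-G_k)/(yG_k')$, we conclude that $|\phi|\lesssim k^{-1/2}$ and $|y\phi'|\le2$.

Integrating the divergence of $x\,\phi(\tilde Y)e^{-U}$ over $X$ gives

$$2\big[\Pr(\tilde Y\le y_0)-G_k(y_0)\big]=E\big[\phi(\tilde Y)(R+R_1)-\phi'(\tilde Y)R\big].$$

Let $\Delta=\sup_y|\Pr(\tilde Y\le y)-G_k(y)|$. By Chebyshev's inequality for $Z$, $\Pr(\tilde Y\le k/4)\le\Delta+8/k$. On this event bound the term $\phi'R$ by Hölder's inequality and (A12). Bound everything else by (A11). The result is

$$\Delta\lesssim\frac{S_0+\sqrt{S_0}}{\sqrt k}+(k\beta^2)^{1/4}\big(\Delta^{3/4}+k^{-3/4}\big).$$

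Young's inequality absorbs the term in $\Delta^{3/4}$ at a cost $O(k\beta^2)$. By (A6),

$$\Delta\lesssim\beta\sqrt k+\sqrt\beta. \tag{A13}$$

**From integrals to sums.** Let $z$ be one of the given moves, and consider any line $t\mapsto x+t(\epsilon_iz_i)_i$ in $X$. Primes now denote derivatives in $t$. Since the $z_i$ are integers, $\sum\epsilon_i^2|z_i|\le\beta$. By (A7), $U$ and $\tilde Y$ are convex on the line, and

$$|U^{(j)}|+|\tilde Y^{(j)}|\lesssim\beta^{j/2}\quad(j=2,3,4),\qquad|U'-\tilde Y'|\lesssim\beta.$$

Write $\Lambda=\int e^{-U}dt$. From $0<U''\lesssim\beta$ we get $U'^2\lesssim\beta(U-\min U)$ and $e^{-\min U}\lesssim\sqrt\beta\,\Lambda$. These give the first bound below, and two integrations by parts give the second:

$$\sup_t|\tilde Y'|^3e^{-U}\lesssim\beta^2\Lambda,\qquad\int U'^4e^{-U}dt\lesssim\beta^2\Lambda. \tag{A14}$$

Let $\varphi$ be a smooth step from 1 to 0 over an interval of length $h$, with $|\varphi^{(j)}|\lesssim h^{-j}$ for $j\le4$. Then

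$$\big|(\varphi(\tilde Y)e^{-U})''''\big|\lesssim(1+h^{-3})(\beta^2+U'^4)e^{-U}+|\varphi^{(4)}(\tilde Y)|\,\tilde Y'^4e^{-U}.$$

Since $\tilde Y$ has at most two monotone pieces, $\int|\varphi^{(4)}(\tilde Y)\tilde Y'|\,dt\lesssim h^{-3}$. By Poisson summation, the sum of a function over the integers differs from its integral by at most $1/720$ of the $L^1$ norm of its fourth derivative. So (A14) gives, for $\Psi=\varphi(\tilde Y)$,

$$\Big|\sum_{t\in\mathbb Z}\Psi e^{-U}-\int\Psi e^{-U}dt\Big|\lesssim\beta^2(1+h^{-3})\Lambda. \tag{A15}$$

The same bound holds without $h^{-3}$ for $\Psi=1$. It also holds without $h^{-3}$ for $\Psi=\chi\equiv\prod\chi_0(\epsilon_ix_i)$, where $\chi_0$ is a fixed smooth step rising from 0 at $-\frac12$ to 1 at $-\frac14$. Indeed, the $j$'th derivative of $\chi$ along the line is $O(\beta^j)$.

The set $a+L$ is a finite union of cosets of the lattice generated by the $k$ given moves. On each coset use the coefficients of these moves as coordinates. Let $I_j(\Psi)$ be obtained by integrating $\Psi e^{-U}$ over the first $j$ coordinates and summing over the rest. By (A15),

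$$|I_{j-1}(\Psi)-I_j(\Psi)|\lesssim\beta^2(1+h^{-3})I_j(1).$$

The case $\Psi=1$ shows that $I_j(1)=[1+O(k\beta^2)]I_k(1)$ for all $j$. The full integral $I_k$ does not depend on the coset. Hence, if $E^*$ is the average over $a+L$ with weights $e^{-U}$,

$$|E^*\varphi(\tilde Y)-E\varphi(\tilde Y)|\lesssim k\beta^2(1+h^{-3}),\qquad|E^*\chi-E\chi|\lesssim k\beta^2. \tag{A16}$$

For $k\ge2$ we have $G_k'\lesssim k^{-1/2}$. Enclose the indicator of $(-\infty,y]$ between two smooth steps with $h=\sqrt{k\beta}$. Then (A13) and (A16) give

$$\sup_y\big|E^*1_{\tilde Y\le y}-G_k(y)\big|\lesssim\beta\sqrt k+\sqrt\beta. \tag{A17}$$

For $k=1$, the function $1_{\tilde Y\le y}\,e^{-U}$ is unimodal on the line. Its sum and integral differ by $O(e^{-\min U})=O(\sqrt\beta\,\Lambda)$, so (A17) holds again.

It remains to return to the true weights. By (A10),

$$1-E\chi\lesssim\sum_i\epsilon_i^4Ex_i^4\lesssim k\beta^2.$$

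By (A16), the complement of the good set therefore has $E^*$-measure $O(k\beta^2)$. The true weights agree with $e^{-U}$ on the good set and are no larger elsewhere, and $Y=\tilde Y$ on the good set. Hence $F(y)$ differs from $E^*1_{\tilde Y\le y}$ by $O(k\beta^2)$, uniformly in $y$. With (A17) this proves (5). ∎
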